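# Limits of Pointwise Improvement over Bipartite Randomized Response for Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Local Differential Privacy (LDP) lets a user release a perturbed item without trusting the collector. The Bipartite Randomized Response (BRR) of Zhang, Zhu, Chen and Hu favors a window of the $m$ candidates nearest to the true item. At no input is its expected error larger than that of Generalized Randomized Response (GRR). We ask whether BRR can itself be *beaten*, meaning that another $\epsilon$-LDP mechanism has smaller expected error at every input.

On $\{1,\dots,N\}$ with absolute error, we answer this for every $N$, $\epsilon>0$ and $m<N$. For an explicit $c=c(\epsilon)$, window $m$ is unbeaten exactly when $|m-cN|\le 1-c$ for odd $m$, or $|m-cN|\le c$ for even $m$. This leaves one window, or two in boundary cases. For every $\epsilon$ and all large $N$, the window chosen by BRR is too small. On the same domain we prove a nearly tight lower bound: as $N\to\infty$, no mechanism improves on BRR at every input by a factor $1.0136$, while $1.0125$ is attained for large $\epsilon$.

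On any finite domain, we show that the privacy threshold for Pareto optimality of GRR is the logarithm of a Perron eigenvalue. Every finite subset of the line has an unbeaten window, but sufficiently large Euclidean square grids have none. Over all finite metric domains, the largest factor by which BRR can be improved at every input is $\Theta(e^\epsilon)$.

## 1 Introduction

Differential privacy [4] limits what a published output reveals about one person. In its local form [10], each user randomizes an item before sending it, so that no trusted server is needed. When the released item is used in place of the true one, as in location-based services, its quality is measured by the expected distance between the two.

The basic mechanism is Warner's randomized response [16], which GRR [9] extends to $N$ candidates. GRR gives weight $e^\epsilon$ to the true item and weight $1$ to all others. Zhang et al. [17] introduced BRR, which gives weight $e^\epsilon$ to the $m$ nearest candidates. They find the best window for each input and take the smallest of these as $m$. On $\{1,\dots,N\}$ this gives $m\sim N/(e^{\epsilon/2}+1)$.

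Their guarantee is pointwise: no user loses by moving from GRR to BRR, whatever the distribution of the data. They also describe BRR as optimal in a sense that does not depend on the prior. Their theorems, however, compare it only with GRR, which leaves three gaps.

- A third mechanism might improve on BRR at every input. BRR would then be optimal for no prior.
- No lower bound says how large such an improvement could be.
- When the search returns $m=1$, it is unclear whether GRR really cannot be improved.

For a *given* prior on the line, Ghazi et al. [6] found an optimal mechanism. We face the inverse problem: the mechanism is given, and we must decide whether *any* prior makes it optimal. We solve it by replacing the local derivatives of [17] with a single number that accounts for all inputs. On equidistant points this number has a closed form, and its sign yields either a prior or a better mechanism.

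Our **main contributions** are the following.

- On $\{1,\dots,N\}$ with absolute error, we determine exactly which windows $m<N$ are unbeaten, for every $N$ and $\epsilon$. For every other window we construct a mechanism that beats it (Theorem 1).
- On this domain, as $N\to\infty$, BRR is beaten by a constant factor for each fixed $\epsilon$. The factor is always below $1.0136$, and it is at least $1.0125$ for large $\epsilon$ (Theorem 2).
- On every finite domain, GRR is Pareto optimal when $e^\epsilon$ exceeds the spectral radius of an explicit matrix, and is not when $e^\epsilon$ is below it. The search of [17] tests the smallest row sum of the same matrix (Theorem 3).
- Some window is unbeaten on every finite subset of the line. On a Euclidean square grid that is large in terms of $\epsilon$, every mechanism with full support is beaten (Theorem 4). Over finite metric domains, the worst-case improvement factor for BRR lies between $(e^\epsilon+2)/3$ and $e^\epsilon+1$ (Theorem 5).

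**Roadmap.** Section 2 fixes the definitions. Section 3 treats equidistant points, and Section 4 treats other domains. Section 5 gives numerical values, Section 6 discusses earlier work, and Section 7 concludes. The longer estimates are in Appendix A.

## 2 Preliminaries

Throughout, $\epsilon>0$ and the domain $\mathcal X$ has $N\ge2$ items. The loss satisfies $d(x,x)=0<d(x,y)$ for $y\ne x$. On subsets of the line, $d(x,y)=|x-y|$. Table 1 lists the notation.

**Table 1: Notation.**

| Symbol | Meaning |
|---|---|
| $K,\ k,\ T$ | $e^\epsilon,\ \ e^\epsilon-1,\ \ e^{\epsilon/2}$ |
| $\lambda_j^{(x)}$ | the $j$-th smallest of the $N$ losses $d(x,y)$, so $\lambda_1^{(x)}=0$ |
| $Q^{(x)}(P)$ | local expected error $\sum_y d(x,y)P(y\mid x)$ |
| $B_m$ | the bipartite mechanism with window $m$ |
| $c_0$ | $1/(T+1)$ |
| $\psi(t)$ | $t$ if $t\ge0$, and $Kt$ if $t<0$ |

### 2.1 Local Differential Privacy

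**Definition 1.** A *mechanism* is a stochastic matrix $P$ on $\mathcal X$ that is $\epsilon$-LDP, that is, $P(y\mid x)\le K\,P(y\mid x')$ for all $x,x',y$.

On the line, restricting outputs to $\mathcal X$ costs nothing. A real output can be clipped to $[\min\mathcal X,\max\mathcal X]$ and then rounded, randomly and without bias, to one of the two adjacent points of $\mathcal X$. Clipping increases no error. Rounding changes no expected error, because $|x-\cdot|$ is affine between adjacent points.

### 2.2 GRR and BRR

For $1\le m<N$, let $Y_m^{(x)}$ consist of $m$ items nearest to $x$. The way ties are broken does not affect any error. Define

$$
B_m(y\mid x)=\begin{cases}K/(N+km),&y\in Y_m^{(x)},\\ 1/(N+km),&\text{otherwise.}\end{cases}
$$

GRR is $B_1$. BRR is $B_m$ with $m$ chosen by Algorithm 2 of [17]. For each $x$, that algorithm enlarges the window from $1$ as long as the error at $x$ strictly decreases. It then takes the minimum window over $x$. On $\{1,\dots,N\}$ we use only the fact that $m/N\to c_0$ [17, Theorem 1].

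### 2.3 Comparing Mechanisms without a Prior

**Definition 2.** A mechanism $P'$ *beats* $P$ if $Q^{(x)}(P')<Q^{(x)}(P)$ for every $x$. If no mechanism does so, $P$ is *unbeaten*. It is *Pareto optimal* if no mechanism is at least as good at every input and better at one. Its *improvement factor* is

$$
\Gamma(P)=\sup\{\gamma:\ \text{some mechanism }P'\text{ has }\gamma\,Q^{(x)}(P')\le Q^{(x)}(P)\text{ for all }x\}.
$$

A mechanism is *Bayes* for a prior $\pi$ if it minimizes $\sum_x\pi_xQ^{(x)}$ among all mechanisms. As usual in decision theory [14], a Bayes mechanism is unbeaten, and it is Pareto optimal if $\pi$ is positive everywhere.

### 2.4 Design Considerations

To locate $B_m$ among all mechanisms, we must answer three questions.

- How can it be compared with every other mechanism at once?
- Which prior, if any, makes it optimal?
- When no prior does, how do we beat it, and by how much?

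## 3 The Unbeaten Window in the Equidistant Point Domain

We first give two tests that hold on any domain. We then construct a prior for the first test and a direction of improvement for the second.

### 3.1 Two Tests for a Window

Call $b\in\mathbb R_{\ge0}^{\mathcal X}$ a *floor* if $\sum_yb_y\le1\le K\sum_yb_y$. A floor defines a matrix $P_b$ as follows. On input $x$, start from $b$ and raise the entries to $Kb_y$ in order of increasing loss. Stop, possibly partway through an entry, when the total reaches $1$. Since $b_y\le P_b(y\mid x)\le Kb_y$, this is a mechanism. The constant floor $b^m\equiv1/(N+km)$ gives $B_m$. Put

$$
H_x(b,\alpha)=\alpha+\sum_yb_y\,\psi(d(x,y)-\alpha).
$$

**Lemma 1.**

1) For a mechanism $P$, let $b_y=\min_xP(y\mid x)$. Then $Q^{(x)}(P)\ge H_x(b,\alpha)$ for all $x$ and $\alpha$.

2) For a floor $b$, we have $Q^{(x)}(P_b)=\max_jH_x(b,\lambda_j^{(x)})$.

3) $H_x(b^m,\alpha)$ equals $Q^{(x)}(B_m)$ for $\alpha\in[\lambda_m^{(x)},\lambda_{m+1}^{(x)}]$ and is strictly smaller elsewhere.

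*Proof.* Whenever $b_y\le P(y\mid x)\le Kb_y$ for all $y$,

$$
Q^{(x)}(P)-\alpha=\sum_yP(y\mid x)(d(x,y)-\alpha)\ge\sum_yb_y\psi(d(x,y)-\alpha).
$$

This gives 1). For $P_b$, equality holds when $\alpha$ is the loss of the item at which the raising stops, which gives 2). Away from its breakpoints,

$$
\frac{\partial}{\partial\alpha}H_x(b^m,\alpha)=\frac{k\,\big(m-\#\{y:d(x,y)<\alpha\}\big)}{N+km}.\tag{1}
$$

This is positive below $\lambda_m^{(x)}$, zero up to $\lambda_{m+1}^{(x)}$, and negative afterwards. This gives 3). ∎

**Lemma 2.** Let $1\le m<N$.

1) Call a random pair $(\xi,A)$ a *certificate* if $\xi\in\mathcal X$, $\lambda_m^{(\xi)}\le A\le\lambda_{m+1}^{(\xi)}$, and
$$
\mathbb E\,\psi(d(\xi,y)-A)=0\quad\text{for every }y\in\mathcal X.\tag{2}
$$
Given a certificate, $B_m$ is Bayes for the law of $\xi$, with average error $\mathbb EA$.

2) Suppose that $\beta\in\mathbb R^{\mathcal X}$ satisfies
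$$
\sum_y\beta_y\,\psi(d(x,y)-\lambda_j^{(x)})\le0\quad\text{for all }x\text{ and }j\in\{m,m+1\}.
$$
Then for small $\eta>0$, the mechanism $P_{b^m+\eta\beta}$ is no worse than $B_m$ at any input. It is better at each $x$ for which both inequalities are strict.

*Proof.* For 1), apply Lemma 1 with $(x,\alpha)=(\xi,A)$ and take expectations. Every mechanism $P$ has $\mathbb EQ^{(\xi)}(P)\ge\mathbb EA$, with equality for $B_m$.

For 2), all inequalities in the definition of a floor are strict at $b^m$. Hence $b^m+\eta\beta$ is a floor for small $\eta$. Consider the finitely many terms in the maximum of Lemma 1(2). Those with $\lambda_j^{(x)}\notin\{\lambda_m^{(x)},\lambda_{m+1}^{(x)}\}$ start strictly below $Q^{(x)}(B_m)$ and remain so for small $\eta$. The others start at $Q^{(x)}(B_m)$ and change by $\eta$ times one of the displayed sums. ∎

### 3.2 Determining the Prior

On the line, the left side of (2) can always be made independent of $y$.

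Let $\mathcal X\subset\mathbb R$, and fix thresholds $\alpha_x\ge0$. Define a Markov chain on $\mathcal X$ as follows. From $x$, choose a target equal to

- $x-\alpha_x$ or $x+\alpha_x$, each with probability $k/(2K)$;
- $\min\mathcal X$ or $\max\mathcal X$, each with probability $1/(2K)$.

Then clip and round the target as in Section 2.1. Every state can move to $\min\mathcal X$, so the stationary distribution $\pi$ is unique.

**Lemma 3.** The sum $\sum_x\pi_x\psi(|x-y|-\alpha_x)$ is the same for all $y\in\mathcal X$.

*Proof.* Checking the cases $|t|\ge\alpha$ and $|t|<\alpha$ gives

$$
\psi(|t|-\alpha)=K|t|-\frac k2\big(|t-\alpha|+|t+\alpha|\big)-\alpha.\tag{3}
$$

Let $x'$ be the state after one step from $x$. Clipping changes the distance from the target to $y\in\mathcal X$ by an amount independent of $y$. Rounding preserves its expectation. Also, $|\min\mathcal X-y|+|\max\mathcal X-y|$ is independent of $y$. Hence (3) gives

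$$
\psi(|x-y|-\alpha_x)=K\big(|x-y|-\mathbb E|x'-y|\big)+C(x),
$$

where $C(x)$ does not depend on $y$. By stationarity, the first term averages to zero under $\pi$. ∎

For the thresholds $\alpha_x=\lambda_j^{(x)}$, write $\pi^j$ for the stationary distribution and $\Phi_j$ for the common value of the sum. We have $\Phi_1>0$, since $\sum_x\pi^1_x|x-y|$ cannot vanish at two different points. We have $\Phi_N\le0$, since every term is nonpositive. Moreover,

$$
\Phi_m\ge0\ge\Phi_{m+1}\quad\Longrightarrow\quad B_m\text{ has a certificate.}\tag{4}
$$

To see this, choose a random $J\in\{m,m+1\}$ with $\mathbb E\Phi_J=0$, draw $\xi$ from $\pi^J$, and set $A=\lambda_J^{(\xi)}$.

### 3.3 Determining the Direction of Improvement

Let $s=\sqrt{2K-1}$ and $\varphi=\operatorname{artanh}(1/s)$, so that $\cosh2\varphi=K/k$ and $\sinh2\varphi=s/k$. Define

$$
\Theta(i)=s\coth((i+1)\varphi),\qquad i=0,1,2,\dots,
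$$

and extend $\Theta$ to $[0,\infty)$ by linear interpolation. Set $D(v)=v-1-\Theta(v)$.

Since $\Theta$ decreases and exceeds $s>1$, the function $D$ is strictly increasing and has a unique root $v^*>2$. Our window fraction is

$$
c=c(\epsilon)=\frac{2}{v^*+2}<\frac12.\tag{5}
$$

**Lemma 4.** For integers $r\ge1$ and $L\ge0$, there is a probability vector $\nu$ on $\{0,\dots,L\}$ such that

$$
\sum_y\nu_y\,\psi(|x-y|-r)=\frac r2D(L/r)\qquad\text{for }x=0,\dots,L.
$$

*Proof.* Consider functions $G:\mathbb Z\to[-1,1]$ that equal $-1$ for $y<0$ and $1$ for $y\ge L$. We require

$$
G(y)=\frac{k}{2K}\big(G(y-r)+G(y+r)\big),\qquad0\le y<L.\tag{6}
$$

The right side defines a contraction in the supremum norm. It preserves both monotonicity and the symmetry $G(L-1-y)=-G(y)$, so the unique solution has both properties. Thus $\nu_y=(G(y)-G(y-1))/2$ is a probability vector on $\{0,\dots,L\}$ with mean $L/2$.

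Let $f(x)$ be the sum in the statement. The function $U(x)=\sum_y\nu_y|x-y|$ satisfies $U(x+1)-U(x)=G(x)$. By (3) and (6), $f(x+1)=f(x)$ for $0\le x<L$. It remains to compute

$$
f(0)=\frac L2-r-k\sum_y\nu_y(r-y)_+=\frac L2-r-\frac12\sum_{y=0}^{r-1}k(1+G(y)).
$$

Fix $0\le y<r$, and let $\ell$ be the number of terms of $y,y+r,y+2r,\dots$ that are below $L$. Along this progression, (6) is a gambler's-ruin recurrence [5]. Since $\cosh2\varphi=K/k$, its solution is

$$
G(y+(i-1)r)=\frac{\sinh((2i-\ell-1)\varphi)}{\sinh((\ell+1)\varphi)},\qquad0\le i\le\ell+1.
$$

Taking $i=1$ gives

$$
k(1+G(y))=k\big(1-\cosh2\varphi+\sinh2\varphi\,\coth((\ell+1)\varphi)\big)=\Theta(\ell)-1.
$$

The $r$ values of $\ell$ belong to $\{\lfloor L/r\rfloor,\lceil L/r\rceil\}$ and have mean $L/r$. The mean of $\Theta(\ell)$ is therefore $\Theta(L/r)$. Hence

$$
f(0)=\frac L2-r-\frac r2\big(\Theta(L/r)-1\big)=\frac r2D(L/r).\qquad∎
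$$

### 3.4 Explicit Formulas for the Window and the Improvement Factor

Algorithm 1 computes $c$ and rounds $cN$. Its recurrence is the addition formula for $\coth$.

> **Algorithm 1: Unbeaten window on equidistant points**
>
> **Input:** privacy budget $\epsilon$, number of points $N$.
>
> 1. Set $s^2=2e^\epsilon-1$ and $\Theta(0)=s^2$.
> 2. Iterate $\Theta(i+1)=s^2(\Theta(i)+1)/(\Theta(i)+s^2)$ until $D(i+1)\ge0$.
> 3. Set $v^*=i-D(i)/(D(i+1)-D(i))$ and $c=2/(v^*+2)$.
> 4. If an even integer is within $c$ of $cN$, let $m^*$ be that integer. Otherwise let $m^*$ be the odd integer nearest to $cN$.
>
> **Output:** $m^*$.

**Theorem 1.** Let $\mathcal X=\{1,\dots,N\}$ with absolute error, and let $1\le m<N$. Consider the condition

$$
|m-cN|\le\begin{cases}1-c,&m\text{ odd},\\ c,&m\text{ even}.\end{cases}\tag{7}
$$

1) If (7) holds, then $B_m$ is Bayes for some prior, and hence unbeaten.

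2) If (7) fails, then $B_m$ is beaten.

3) If $m$ is odd and (7) is strict, then $B_m$ is Pareto optimal.

Exactly one $m$ satisfies (7), unless equality holds, in which case two consecutive values do.

*Proof.* For $2\le j\le N$, put

$$
r_j=\lfloor j/2\rfloor,\qquad I_j=\{\lceil j/2\rceil,\dots,N+1-\lceil j/2\rceil\},\qquad v_j=\frac{N+1-2\lceil j/2\rceil}{r_j},
$$

and let $v_1=\infty$. For $x\in I_j$, the $j$-th smallest distance is $r_j$. For $x$ to the left of $I_j$, the nearest $j$ points are $1,\dots,j$, so this distance is $j-x$. By symmetry,

$$
\lambda_j^{(x)}=r_j+\operatorname{dist}(x,I_j)\qquad\text{for all }x.\tag{8}
$$

Let $\bar x$ be the point of $I_j$ nearest to $x$. For $y\in I_j$, equation (8) gives $|x-y|-\lambda_j^{(x)}=|\bar x-y|-r_j$. Apply Lemma 4 on $I_j$ with $r=r_j$, and call the resulting vector $\nu^j$. Then

$$
\sum_y\nu^j_y\,\psi(|x-y|-\lambda_j^{(x)})=\frac{r_j}2D(v_j)\qquad\text{for every }x\in\mathcal X.\tag{9}
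$$

Averaging (9) under $\pi^j$ and exchanging the sums shows that $\Phi_j=\frac{r_j}{2}D(v_j)$. Thus $\Phi_j$ has the sign of $v_j-v^*$. This also holds for $j=1$.

There are three cases.

- If $v_{m+1}\le v^*\le v_m$, then (4) gives a certificate, and $B_m$ is Bayes.
- If $v_m<v^*$, take $\beta=\nu^m$ in Lemma 2(2). The sum for $j=m$ is negative by (9). The sum for $j=m+1$ is no larger, because $\psi$ is increasing. So $B_m$ is beaten.
- If $v_{m+1}>v^*$, take $\beta=-\nu^{m+1}$. The sum for $j=m+1$ is negative, and the sum for $j=m$ is no larger. Again $B_m$ is beaten.

Now $v_j+2$ equals $2(N-1)/(j-1)$ for odd $j$ and $2(N+1)/j$ for even $j$. So $v_j-v^*$ has the sign of $c(N-1)-(j-1)$ for odd $j$, and of $c(N+1)-j$ for even $j$. Substituting $j=m$ and $j=m+1$ shows that the first case is exactly (7). This proves 1) and 2).

For 3), write $m=2h+1$ and $I=\{h+1,\dots,N-h\}$. Strictness means that $\Phi_m>0>\Phi_{m+1}$. Use the thresholds

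$$
\alpha_x=h+\tau+\operatorname{dist}(x,I),\qquad0\le\tau\le1,
$$

which run from $\lambda_m^{(x)}$ to $\lambda_{m+1}^{(x)}$. The transition matrix of Section 3.2 is continuous in $\tau$, and so is its unique stationary distribution. For some $\tau\in(0,1)$, the value in Lemma 3 is therefore zero, which gives a certificate. Its prior is positive everywhere if the chain is irreducible, so we check this.

We have $N-m>2h$. This is clear for $h=0$, and follows from $v_m>v^*>2$ otherwise. Hence $N\ge4h+2$. From a point of $I$, the chain can take any step $\pm h$ or $\pm(h+1)$ that stays in $\mathcal X$. If $x,x+1\in I$, then one of $x-h$ and $x+h+1$ lies in $I$, and that point communicates with both. So all points of $I$ communicate. Every point outside $I$ is at distance $h$ from a point of $I$. Finally, every state can move to $1$, and $1$ can move to $m\in I$. The chain is irreducible, which proves 3).

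For $m=1,2,\dots$, the intervals of values of $cN$ allowed by (7) cover $[c,\infty)$ and meet only at endpoints. Since $cN>c$ and $cN+1-c<N$, the last assertion follows. ∎

The window of BRR corresponds to the value $2T$ in place of $v^*$, because $c_0=2/(2T+2)$. The next lemma shows that the two values never agree. Let $z=1.19967\ldots$ be the positive solution of $\coth z=z$, and put $\kappa=\sqrt2\,z=1.69660\ldots$.

**Lemma 5.** For every $\epsilon>0$, we have $\kappa T\le v^*<2T$. In particular, $c>c_0$.

The proof is in Appendix A.1. By Theorem 1, BRR is therefore beaten for all large $N$. We now bound the size of the improvement from both sides.

**Theorem 2.** Fix $\epsilon>0$. Let $\mathcal X=\{1,\dots,N\}$ with absolute error, and suppose that $m/N\to c_0$, as it does for BRR.

1) $\displaystyle\limsup_{N\to\infty}\Gamma(B_m)\le1+\frac{(2T-v^*)^2}{4T(v^*+2)}\le\frac\kappa4+\frac1\kappa<1.0136.$

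2) $\displaystyle\liminf_{N\to\infty}\Gamma(B_m)>1$.

3) If $\epsilon$ is sufficiently large, then $\displaystyle\liminf_{N\to\infty}\Gamma(B_m)\ge1.0125$.

*Proof outline.* For 1), we evaluate BRR under the prior that certifies $m^*$, for which the optimum over all mechanisms is known. For 2), we smooth the direction $-\nu^{m+1}$ so that it can be followed for a step independent of $N$. For 3), we use a floor with a parabolic density. Appendix A.2 gives the full proof.

The three questions of Section 2.4 are now answered. Floors reduce the comparison with all mechanisms to the tests of Lemma 2. The prior comes from a Markov chain, and it exists only for windows satisfying (7). Every other window is beaten by changing its floor. In particular, the mechanism that we construct to beat BRR has a nonuniform floor. We do not claim that $B_{m^*}$ itself beats BRR.

## 4 Exploring Other Domains

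### 4.1 GRR in a General Discrete Domain

Theorem 4 of [17] improves on GRR when the search returns $m>1$. We find the exact threshold for an improvement to exist. The loss need not be a metric, so the result also covers one minus the Jaccard similarity used in [17].

Write $\delta_x=\lambda_2^{(x)}$. Define a nonnegative matrix $M$ by

$$
M_{xx}=0,\qquad M_{xy}=\frac{d(x,y)}{\delta_x}-1\quad(y\ne x),
$$

and let $\rho$ be its spectral radius. By Perron–Frobenius theory [8, Chapter 8], $\rho$ is at least the smallest row sum of $M$. It also has a nonzero nonnegative eigenvector, which is positive if $M$ is irreducible.

**Theorem 3.** On any finite domain:

1) If $e^\epsilon>\rho$, then GRR is Pareto optimal.

2) If $e^\epsilon<\rho$, then GRR is not Pareto optimal. If $M$ is also irreducible, then GRR is beaten.

3) BRR differs from GRR exactly when $e^\epsilon$ is below the smallest row sum of $M$.

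*Proof.* Let $\mathrm{Id}$ denote the identity matrix. We use

$$
\psi(d(x,y)-\delta_x)=\delta_x(M-K\,\mathrm{Id})_{xy}.
$$

For 1), consider the row vector

$$
\omega=\mathbf1^\top(K\,\mathrm{Id}-M)^{-1}=\sum_{i\ge0}K^{-i-1}\mathbf1^\top M^i.
$$

All its entries are at least $1/K$. With weights $w_x=\omega_x/\delta_x$, we have $\sum_xw_x\psi(d(x,y)-\delta_x)=-1$ for every $y$. Lower each threshold to

$$
\alpha_x=\delta_x\Big(1-\frac1{(N+k)\omega_x}\Big),
$$

which lies in $(0,\delta_x)$ because $N+k>K$. Each term with $x\ne y$ rises by $1/(N+k)$, and the term $x=y$ rises by $K/(N+k)$. The total rise is $1$. After normalizing $w$, we have a certificate for $B_1$ with a positive prior.

For 2), let $M\zeta=\rho\zeta$ with $\zeta\ge0$ and $\zeta\ne0$. Since $M$ has zero diagonal and $\rho>0$, at least two entries of $\zeta$ are positive. Take $\beta=-\zeta$ in Lemma 2(2). The sum for $j=1$ is $-\sum_y\zeta_yd(x,y)<0$. The sum for $j=2$ is $-\delta_x(\rho-K)\zeta_x\le0$. So the new mechanism is nowhere worse, and it is better wherever $\zeta_x>0$.

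For 3), the search at $x$ accepts the second candidate exactly when $Q^{(x)}(B_1)>\delta_x$. This is equivalent to $\sum_{y\ne x}(d(x,y)-\delta_x)>K\delta_x$, that is, to $\sum_yM_{xy}>K$. The final window exceeds $1$ exactly when this holds for every $x$. ∎

### 4.2 The Line and the Plane

On the line, changing $m$ is always enough to obtain an unbeaten mechanism. This fails in the plane.

**Theorem 4.**

1) On every finite subset of $\mathbb R$ with absolute error, some $B_m$ is unbeaten.

2) Let $\mathcal X=\{1,\dots,n\}^2$ with Euclidean distance, where $n\ge2+\sqrt5\,e^\epsilon(2+\ln n)$. Then every mechanism that gives positive probability to every output is beaten by a post-processing of itself. In particular, every $B_m$ is beaten.

*Proof.* Since $\Phi_1>0\ge\Phi_N$, some $m<N$ satisfies (4). This gives 1).

For 2), let $b_y=\min_xP(y\mid x)>0$ and $\eta=\min_yb_y$. For $y$ in the first or last column, let $y'$ be its horizontal neighbor in the grid. Replace the output $y$ by $y'$ with probability $\eta/b_y$. This preserves LDP. It lowers $Q^{(x)}$ by

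$$
\eta\sum_y\frac{P(y\mid x)}{b_y}\big(d(x,y)-d(x,y')\big),
$$

where $y$ runs over the two columns and every coefficient $P(y\mid x)/b_y$ lies in $[1,K]$.

One of the two columns is at horizontal distance $t\ge(n-1)/2$ from $x$. For $y$ in this column, both distances are at most $\sqrt5\,t$. Hence

$$
d(x,y)-d(x,y')=\frac{2t-1}{d(x,y)+d(x,y')}\ge\frac{n-2}{\sqrt5\,(n-1)}.
$$

This column contributes more than $(n-2)/\sqrt5$ to the sum.

The other column contributes positively unless it contains $x$. In that case it contributes at least

$$
-K\sum_{|u|<n}\big(\sqrt{u^2+1}-|u|\big)\ge-K\Big(1+\sum_{u=1}^{n-1}\frac1u\Big)\ge-K(2+\ln n).
$$

The total is positive for every $x$. ∎

### 4.3 The Largest Possible Improvement

The small factor in Theorem 2 depends on equal spacing.

**Theorem 5.** On every finite metric domain, $\Gamma(\mathrm{BRR})\le e^\epsilon+1$. The supremum of $\Gamma(\mathrm{BRR})$ over finite subsets of the line is at least $(e^\epsilon+2)/3$.

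*Proof.* Let $\bar d=N^{-2}\sum_{x,x'}d(x,x')$. Favoring the nearest items cannot increase the mean distance, so the average error of BRR under the uniform prior is at most $\bar d$. For any mechanism $P$, the triangle inequality gives

$$
Q^{(x)}(P)+Q^{(x')}(P)\ge d(x,x')\sum_y\min\{P(y\mid x),P(y\mid x')\}\ge\frac{2d(x,x')}{K+1}.
$$

The last step holds because LDP makes the minimum of the two probabilities at least their sum divided by $K+1$. Averaging over $x,x'$ shows that $P$ has average error at least $\bar d/(K+1)$. This proves the upper bound.

For the lower bound, take $\mathcal X=\{0\}\cup\{\pm(1+i/n^3):0\le i<n\}$. The row of $M$ indexed by $0$ has sum below $1$. By Theorem 3, BRR equals GRR, whose error tends to $1$ uniformly over inputs as $n\to\infty$.

Instead, round the input to the nearest of $-1,0,1$ and apply GRR to these three values, as in [6]. The error is $2/(K+2)$ at $0$, and it tends uniformly to $3/(K+2)$ at the other inputs. ∎

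## 5 Numerical Evaluations

Table 2 evaluates (5) and the first bound of Theorem 2(1). Its entries are rounded values of these formulas, and no proof depends on them.

**Table 2: Window fractions and limits on improvement for equidistant points.**

| $\epsilon$ | BRR fraction $c_0$ | Unbeaten fraction $c$ | Bound on $\limsup_N\Gamma$ |
|---|---|---|---|
| 1 | 0.3775 | 0.3870 | 1.0005 |
| 2 | 0.2689 | 0.2860 | 1.0026 |
| 4 | 0.1192 | 0.1340 | 1.0078 |

The difference already appears at domain sizes used in [17]. For $N=100$ and $\epsilon=2$, BRR takes $m=27$. Here $cN\approx28.60$, so Theorem 1 shows that $B_{27}$ is beaten and $B_{29}$ is Pareto optimal.

## 6 Related Work

### 6.1 Optimal LDP Mechanisms

Kairouz et al. [9] showed that mechanisms with two probability levels per output suffice for a broad class of utilities. They also proved that GRR is optimal for several of these utilities when $\epsilon$ is large enough for the given distributions. Lemma 1 is a standard linear-programming form of this two-level structure. Theorem 3 concerns expected loss and gives a threshold that involves no distribution.

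Asi et al. [1] proved that a two-level mechanism is optimal for unbiased mean estimation on the sphere. Nam et al. [12] treat general decision problems through the Blackwell order and obtain exact solutions under transitive symmetry. An interval has no such symmetry, and its endpoints enter the prior of Lemma 3 directly.

Apart from [17], the closest work is that of Ghazi et al. [6]. For a given finitely supported prior on the line, they show that randomized response on suitable bins is optimal, and they find the bins by dynamic programming. Their theorem does not identify the windows for which a suitable prior exists, or bound the improvement over BRR at all inputs.

The piecewise [15] and square wave [11] mechanisms use windows on continuous data. Zheng et al. [18] derive the continuous counterpart of BRR, with window fraction $c_0$. They argue that it has optimal worst-case error within a piecewise family, under a numerically supported hypothesis. Our comparisons range over all LDP mechanisms.

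### 6.2 Pareto Optimality and Post-processing

McKenna and Sheldon [13] proved that permute-and-flip is never worse than the exponential mechanism in the central model. They also proved that it is Pareto optimal among regular mechanisms on a lattice of scores. We ask the corresponding question for BRR. Certifying optimality by exhibiting a prior is classical [14].

Theorem 4(2) adapts the known idea that estimators taking boundary values in a restricted parameter space can often be improved by moving inward [2]. Remapping has also been used in location privacy with the help of a prior [3]. Our remapping needs no prior and helps every input. The construction for Theorem 2(3) uses the point densities of high-resolution quantization [7].

## 7 Conclusion

On equidistant points with absolute error, we determined exactly which bipartite windows are unbeaten. For each $\epsilon$ and large $N$, the window of BRR is not among them. In the limit, however, no mechanism improves all its errors by a factor $1.0136$, and this bound is nearly attained for large $\epsilon$. On unevenly spaced points the improvement can be of order $e^\epsilon$, and on large Euclidean square grids every window is beaten.

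We have not found the exact constant between $1.0125$ and $1.0136$. It also remains open to describe all unbeaten windows on an arbitrary subset of the line.

## A Proofs

### A.1 Proof of Lemma 5

**Upper bound.** Since $D$ increases, it suffices to show that $\Theta(2T)<2T-1$. The recurrence in Algorithm 1 gives

$$
\Theta(2)=\frac{(2K-1)(K+1)}{3K-1},\qquad\Theta(3)=\frac{K^2+2K-1}{2K}.
$$

We use $\Theta(2T)\le\Theta(\lfloor2T\rfloor)$ and $K=T^2$ in three ranges.

- For $1<T<3/2$,
$$2T-1-\Theta(2)=\frac{2(T-1)^2(1+T-T^2)}{3K-1}>0.$$
- For $3/2\le T<2$,
$$2T-1-\Theta(3)=\frac{1-T^2(2-T)^2}{2K}>0.$$
- For $T\ge2$, the bound $\varphi>1/s>1/(\sqrt2\,T)$ gives
$$\Theta(\lfloor2T\rfloor)\le s\coth\sqrt2<1.13\,s<2T-1.$$
The last step holds because $(2T-1)^2-1.13^2(2T^2-1)$ is positive at $T=2$ and increases from there.

**Lower bound.** Note that $\kappa T=z\sqrt{s^2+1}$, and that $\Theta>s$ implies $v^*>1+s$. The inequality $1+s\ge z\sqrt{s^2+1}$ holds at $s=1$ and $s=3$. By convexity it holds on $[1,3]$.

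For $s\ge3$, put $v=zs+0.2$. Then $\kappa T\le zs+z/(2s)\le v$, so it suffices to show that $D(v)<0$. The function $\coth$ is convex on $(0,\infty)$. It therefore lies below its chords and above its tangent at $z$, which gives

$$
\Theta(v)\ge s\coth((v+1)\varphi)\ge zs-(z^2-1)\big((v+1)s\varphi-zs\big).
$$

The power series of $\operatorname{artanh}$ gives $s\varphi\le1+1/(3(s^2-1))$. Since $z<1.2$,

$$
(v+1)s\varphi-zs\le1.2+\frac{1.2(s+1)}{3(s^2-1)}\le1.4.
$$

With $z^2-1<0.44$, we obtain $\Theta(v)\ge zs-0.616>v-1$. ∎

### A.2 Proof of Theorem 2

In parts 1) and 2), $\epsilon$ is fixed, $N$ is large, and constants may depend on $\epsilon$. We use repeatedly that consecutive distances $\lambda_j^{(x)}$ and $\lambda_{j+1}^{(x)}$ differ by at most $1$.

**Part 1).** Let $m^*$ satisfy (7), and let $(\xi,A)$ be its certificate. By Lemma 5, $m<m^*$ for large $N$. The least average error under the law of $\xi$ is $R=\mathbb EA\ge\lfloor m^*/2\rfloor$. Hence

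$$
\Gamma(B_m)\le\mathbb EQ^{(\xi)}(B_m)/R.
$$

For $\alpha\in[\lambda_{m^*}^{(x)},\lambda_{m^*+1}^{(x)}]$, the definition of $B_m$ gives

$$
(N+km)\big(Q^{(x)}(B_m)-\alpha\big)=\sum_y\psi(|x-y|-\alpha)+k\sum_{m<j\le m^*}(\alpha-\lambda_j^{(x)}).
$$

Substitute $(\xi,A)$ and take expectations. The first sum vanishes by (2).

To bound the second sum, let $I=I_{m^*+1}$ and $p=\Pr[\xi\notin I]$. Its $j$-th term is always at most $m^*-j+1$. For $x\in I$ it is at most $(m^*-j)/2+1$, by (8). Therefore

$$
\mathbb EQ^{(\xi)}(B_m)-R\le\frac{k}{N+km}\Big(\frac{(1+p)(m^*-m)^2}4+N\Big).\tag{10}
$$

We next bound $p$. Let $a\le a'$ be the endpoints of $I$. By (8), $A=m^*/2+\operatorname{dist}(\xi,I)+O(1)$, so

$$
|\xi-a|+|\xi-a'|-2A=N-2m^*+O(1).
$$

When $\xi\notin I$, the nearer endpoint $y$ has $|\xi-y|-A=-m^*/2+O(1)$. Add the equations (2) for $y=a$ and $y=a'$, and use $\psi(t)=t-k\max(-t,0)$. This gives

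$$
0\le N-2m^*-\tfrac12kp\,m^*+O(1).
$$

Since $m^*/N\to2/(v^*+2)$ and $v^*<2T$,

$$
\limsup_N p\le\frac{v^*-2}{k}\le\frac2{T+1}.
$$

Insert this in (10), and use $1+kc_0=T$:

$$
\limsup_N\Gamma(B_m)-1\le\frac{T+3}{T+1}\cdot\frac{k(c-c_0)^2}{2Tc}
=\frac{(T+3)(T-1)}{(T+1)^2}\cdot\frac{(2T-v^*)^2}{4T(v^*+2)}.
$$

The first factor on the right is below $1$. By Lemma 5, the second is at most $(2-\kappa)^2/(4\kappa)=\kappa/4+1/\kappa-1$. This proves 1).

**Part 2).** We have $v_{m+1}\to2T>v^*$ and $r_{m+1}/N\to c_0/2$. So the right side of (9), for $j=m+1$, is at least $\sigma N$ for some constant $\sigma>0$.

Let $\theta=\min\{\sigma/(2K),c_0/4\}$. Let $\beta$ be the average of the translates of $\nu^{m+1}$ by $0,1,\dots,\lfloor\theta N\rfloor$. For large $N$, it is a probability vector on $\mathcal X$ with entries at most $1/(\theta N)$.

The entries of $b^m$ are at least $1/(KN)$, and their sum tends to $1/T\in(1/K,1)$. Thus $b=b^m-\eta\beta$ is a floor for every sufficiently small constant $\eta>0$.

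Fix $x$ and $\alpha=\lambda_j^{(x)}$, and put $t=(\alpha-\lambda_{m+1}^{(x)})_+$. Since $\psi$ is increasing and $K$-Lipschitz,

$$
\sum_y\beta_y\psi(|x-y|-\alpha)\ge\sigma N-K\theta N-Kt\ge\sigma N/2-Kt.
$$

For $0<u<t$, at least $m+u$ points have distance from $x$ below $\lambda_{m+1}^{(x)}+u$. Integrating (1) therefore gives $H_x(b^m,\alpha)\le Q^{(x)}(B_m)-kt^2/(2KN)$. Together,

$$
H_x(b,\alpha)-Q^{(x)}(B_m)\le-\frac{\eta\sigma N}2+\eta Kt-\frac{kt^2}{2KN}\le-\frac{\eta\sigma N}2+\frac{\eta^2K^3N}{2k}.
$$

For a small constant $\eta$, the right side is at most $-\eta\sigma N/4$. Since $Q^{(x)}(B_m)\le N$, Lemma 1(2) gives $Q^{(x)}(P_b)\le(1-\eta\sigma/4)\,Q^{(x)}(B_m)$ for all $x$. This proves 2).

**Part 3).** Rescale the domain so that its endpoints are $\pm1/2$. Before rescaling, $\lambda_j^{(x)}\ge\lfloor j/2\rfloor$. So, uniformly in $x$ as $N\to\infty$,

$$
T\,Q^{(x)}(B_m)\ge x^2+\frac14+\frac{kc_0^2}4-o(1),\qquad kc_0^2=\frac{T-1}{T+1}.\tag{11}
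$$

Let $g(y)=0.88-0.33y^2$ on $[-1/2,1/2]$, and extend it continuously by a constant outside. Let $\mu$ be the measure $Tg(y)\,dy$ on this interval, together with a unit atom at each endpoint.

For an input $x$, choose $r$ with $T\int_{x-r}^{x+r}g=1$. Let $\mu_x$ be the probability measure $Tg(y)\,dy$ on $[x-r,x+r]$, with any mass outside $[-1/2,1/2]$ moved to the nearest endpoint. Then $\mu_x\le\mu$. Sampling from

$$
\frac{\mu+k\mu_x}{\mu([-1/2,1/2])+k}
$$

is therefore $\epsilon$-LDP. Round the output as in Section 2.1 to obtain a mechanism $P$ with the same errors.

As $T\to\infty$, we have $r=(1+o(1))/(2Tg(x))$. Hence $\int|x-y|\,d\mu_x\le(1+o(1))/(4Tg(x))$. Uniformly in $x$ and $N$,

$$
T\,Q^{(x)}(P)\le\int_{-1/2}^{1/2}|x-y|\,g(y)\,dy+\frac1{4g(x)}+o(1)=F(x^2)+o(1),
$$

where

$$
F(u)=0.88\Big(u+\frac14\Big)-0.33\Big(\frac{u^2}6+\frac1{32}\Big)+\frac1{3.52-1.32u}.
$$

On $[0,1/4]$ we have $F''\le-0.11+2(1.32)^2/(3.19)^3<0$. Also $F(0)<0.4938$ and $F'(0)<0.9866$. By concavity,

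$$
F(u)\le F(0)+F'(0)u\le0.9876\,(u+1/2).
$$

Letting $N\to\infty$ and then $T\to\infty$, the right side of (11) tends uniformly to $x^2+1/2$. Since $1/0.9876>1.0125$, claim 3) follows. ∎
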